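# Order-Optimal Distributed LMS Tracking over Noisy Links in Grid-Like Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a large sensor network track a drifting parameter by linear processing over noisy links? This paper studies the question for grid-like deployments in a box, with a fixed signal-to-noise ratio per link and slot. The data follow a linear Gaussian model with temporally independent regressors that excite every sensor, and the drift is autoregressive with known rate $q$. A multiscale distributed least mean-square (LMS) algorithm is constructed that uses neither coding nor quantization. On square and cubic grids, and on planar random geometric graphs of suitable density, its steady-state error is within a constant factor of the best achievable with noiseless links of unlimited capacity. On a large planar grid this error has order $q^{3/4}$. In contrast, with direct scalar observations, consensus-based and diffusion LMS with a common small step-size cannot beat the order $q^{1/2}$ of an isolated sensor. For direct scalar observations and bounded sensor density, the new algorithm is order-optimal among all linear algorithms for every shape of the box. In a long corridor of width $w$, link noise then multiplies the optimal error by a factor of order $(1+\ln(1/q)/w)^{1/3}$.

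## 1. Introduction

Adaptive sensor networks are deployed in the expectation that many sensors will track a changing signal better than one. Averaging over more sensors suppresses observation noise, but distant data arrive late, and every hop adds receiver noise. The balance among these effects decides how much cooperation is worth.

Mateos, Schizas, and Giannakis [1] derived the exact tracking error of their consensus-based distributed (D-) LMS algorithm over noisy links. They attributed its noise resilience to the exchange of per-link multipliers, and left aside the limits imposed by communication delays. Diffusion LMS [2] was later analyzed under link noise and drift [3], and the variance penalty of noisy links for a static parameter was studied in [4]. These works evaluate particular families of recursions. Dimension-dependent limits are known for local feedback [5] and for accelerated gossip over ideal links [6].

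The closest results on speed over noisy links concern other tasks. Noorshams and Wainwright [7] compute a single average in a time within logarithmic factors of the diameter. Nonlinear codes carry bits across many hops at constant speed [8, 9]. Linear relays do the same when noiseless feedback is available [10]. None of these gives the best tracking error of an uncoded network, whose averages must be refreshed continually and to a precision that increases with its size.

The present paper determines that error, up to constants, for grid-like deployments under the assumptions of Section 2. Let $V(r)$ be roughly the number of sensors within $r$ hops, and $w$ the cross-section of the deployment. A linear algorithm with bounded transmit power attains an error of order

$$\min_r\left\{\sqrt{\frac q{V(r)}}+qr\left(1+\frac{\ln r}{w}\right)\right\}.$$

Without the term $(\ln r)/w$, this is a lower bound for every algorithm, even with ideal links. Hence link noise costs only a constant factor once the network is logarithmically wide. For direct scalar observations and bounded density, the extra term is necessary for all linear algorithms, including time-varying ones with two-way interaction and unlimited memory.

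Several ingredients have precedents. The relay of Section 3.1 combines classical iterative refinement, the per-link discrepancies behind the multipliers of [1], and a hierarchy of segments as in [9]. Spreading a signal over routes that seldom meet is familiar from percolation [11]. Iterate averaging [12] and dyadic decomposition in time [13] are standard. The converse builds on the limits of linear schemes with noisy feedback [14, 15] and on space-time information recursions as in [8, 9].

*Notation.* For random variables or vectors, $\|X\|:=(E|X|^2)^{1/2}$ and $\langle X,Y\rangle:=E[X^TY]$. Orthogonality refers to this inner product. Constants $c,C,C_0,\dots$, and those implied by $\lesssim,\gtrsim,\asymp$, depend only on the quantities $d,p,\kappa,\gamma$ introduced below.

## 2. Network Model and Tracking Problem Statement

Consider $J$ sensors joined by two-way links, and fix $\kappa\ge1$ and $\gamma>0$.

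**(a1)** *The sensors are divided among cells indexed by $\prod_{i=1}^d\{1,\dots,n_i\}$, where $n_1\ge\dots\ge n_d\ge1$. Each cell holds between $m$ and $\kappa m$ sensors, with $m\ge1$. One of them, the head, is linked to the others and to the heads of the cells sharing a face with its own. No link joins cells whose indices differ by more than $\kappa$ in some coordinate.*

**(a2)** *In each slot, each directed link carries one real message $\omega$ and delivers $\omega+\eta$. The noises $\eta$ are independent standard Gaussian. Every message must obey the power constraint $E[\omega^2]\le\gamma$.*

**(a3)** *Sensor $j$ observes $\mathbf h_j(t)\in\mathbb R^p$ and $x_j(t)=\mathbf h_j^T(t)\mathbf s_0(t)+\epsilon_j(t)$ for $t\ge1$. Its regressors are independent over time, with $E[\mathbf h_j\mathbf h_j^T]\succeq\kappa^{-1}\mathbf I_p$ and $E|\mathbf h_j|^4\le\kappa$. The $\epsilon_j(t)$ are independent zero-mean Gaussian, with variances $\sigma_{\epsilon_j}^2\in[\kappa^{-1},\kappa]$.*

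**(a4)** *The parameter is the stationary Gaussian process $\mathbf s_0(t)=(1-q)\mathbf s_0(t-1)+\boldsymbol\zeta(t)$, with white $\boldsymbol\zeta$, zero mean and covariance $\mathbf I_p$. Here $0<q\le1/4$ and $m\le q^{-1/2}$. The parameter, the regressors, the observation noises and the link noises are four mutually independent families.*

A grid satisfies (a1) with $m=1$. Random geometric graphs are treated in Section 6. The case $p=1$, $\mathbf h_j(t)\equiv1$ will be called *direct scalar observations*.

A message in slot $t$ may depend on the sender's data up to instant $t$ and its receptions before slot $t$. The estimate $\mathbf s_j(t)$ may also use the receptions of slot $t$. An algorithm is *linear* if messages and estimates are linear combinations of the available observations and receptions. The coefficients may depend on the sensor, time, network, model and local regressors.

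Performance is measured by the mean-square deviation $\mathrm{MSD}_j(t):=\|\mathbf s_j(t)-\mathbf s_0(t)\|^2$. Define

$$w:=n_2\cdots n_d,\qquad V(r):=m\prod_{i=1}^d\min(r,n_i),\qquad \Lambda(r):=r\left(1+\frac{\ln r}{w}\right),$$

with $w=1$ if $d=1$. The two benchmarks are the following minima over integers $r$:

$$\Phi_0:=\min_{1\le r\le n_1}\left\{\sqrt{\frac q{V(r)}}+qr\right\},\qquad \Phi:=\min_{1\le r\le n_1}\left\{\sqrt{\frac q{V(r)}}+q\Lambda(r)\right\}.\tag{1}$$

## 3. The Multiscale D-LMS Algorithm

The algorithm has three components: a relay that carries running sums along a strip, a protocol that averages over blocks of sensors, and a rule for choosing what to average.

### 3.1. Relaying along a Strip

A *strip* consists of columns $0,\dots,n$, each a path of $b$ heads, with corresponding heads of consecutive columns linked. Let $\mathbf P:=\mathbf I_b-\mathbf L_b/4$, where $\mathbf L_b$ is the Laplacian of the path. This matrix is symmetric and stochastic. Call a random vector *admissible* if each entry has norm at most one.

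Suppose column $k$ holds an admissible $\mathbf y\in\mathbb R^b$. In one slot, its heads exchange entries with their path neighbors and form a noisy copy of $\mathbf{Py}$. In a second slot they forward that copy. Both transmissions are scaled to satisfy (a2). After averaging a constant number of repetitions, column $k+1$ has $\mathbf{Py}$ plus a noise whose entries are orthogonal and have variance at most one. Call this a *round* of hop $k$. Different hops use different links.

A *level-$\ell$ relay* takes an input $\mathbf c_k$ at each column $k<n$ and delivers $\mathbf z_k$ to column $k$, where

$$\mathbf z_0=\mathbf 0,\qquad \mathbf y_k:=\mathbf z_k+\mathbf c_k,\qquad \mathbf z_{k+1}=\mathbf P\mathbf y_k+\boldsymbol\xi_{k+1}.\tag{2}$$

The noise $\boldsymbol\xi_{k+1}$ must be a combination, with fixed scalar coefficients, of the round noises of hop $k$. Its entries must have variance at most $4^{-\ell}$.

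Level 0 uses one round per hop. To build level $\ell+1$, let $M_\ell$ be the least positive integer $M$ with

$$67\left(M/b+3\sqrt M\right)>4^\ell.\tag{3}$$

Cut the strip into consecutive segments of $M_\ell$ hops, the last possibly shorter, and apply Algorithm 1 to each. Within a segment the columns are renumbered $0,\dots,M$. Column 0 forms $\mathbf y_0$ by adding its input to the vector delivered by the preceding segment, if any.

> **Algorithm 1: One segment of the level-$(\ell+1)$ relay.**
>
> **[S1]** *Coarse pass.* Run the level-$\ell$ relay with inputs $\mathbf y_0/2,\mathbf c_1/2,\dots,\mathbf c_{M-1}/2$. Denote its variables by $\mathbf z',\mathbf y',\boldsymbol\xi'$.
>
> **[S2]** *Multipliers.* Each hop $k$ spends $32\cdot4^\ell$ rounds on $\mathbf y'_k$. Column $k+1$ averages them to get $\mathbf P\mathbf y'_k+\boldsymbol\nu_{k+1}$, and subtracts $\mathbf z'_{k+1}$ to obtain $\mathbf v_{k+1}=\boldsymbol\nu_{k+1}-\boldsymbol\xi'_{k+1}$.
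>
> **[S3]** *Correction pass.* Run the level-$\ell$ relay with inputs $\mathbf 0,8\mathbf v_1,\dots,8\mathbf v_{M-1}$. Denote its variables by $\mathbf z'',\mathbf y'',\boldsymbol\xi''$, and set $\mathbf y''_M:=\mathbf z''_M+8\mathbf v_M$.
>
> **[S4]** *Output.* Set $\mathbf z_k:=2\mathbf z'_k+\mathbf y''_k/4$ for $1\le k\le M$.

The steps are pipelined, so the delay of [S2] is paid once per segment. Lateral mixing keeps the accumulated errors small, which allows the segments to be long. The next lemma is proved in Appendix A.

**Lemma 1.** *Under (a2), the construction yields a level-$L$ relay for every $L\ge0$. It meets the power constraint whenever $\mathbf y_0,\dots,\mathbf y_{n-1}$ are admissible, and it finishes within $C[n(1+L/b)+4^L]$ slots.*

### 3.2. Block Averaging

Applying the relay along each axis in turn gives the following result, proved in Appendix B.

**Lemma 2.** *Under (a1)–(a2), let $1\le r\le n_1$ be an integer. The sensors can be partitioned into blocks of size $\asymp V(r)$, with a single block if $r=n_1$, so that the following holds for every $\delta\in(0,1]$. Suppose sensor $j$ holds $g_j=g_j'+g_j''$, where*

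$$\|g_j'\|\le1,\qquad \|g_j''\|^2\le V(r),\qquad\langle g_i'',g_j''\rangle=0\quad(i\ne j).\tag{4}$$

*Then a linear protocol that meets the power constraint gives every sensor the average of the $g_j$ over its block, with mean-square error at most $\delta$, within $C[\Lambda(r)+r/\delta]$ slots.*

In particular, if $w\ge\ln n_1$, consensus to a fixed accuracy takes a time of the order of the diameter.

### 3.3. The Tracking Recursion

Every sensor runs an ordinary LMS filter with step-size $\mu=\kappa^{-2}$ and $\mathbf u_j(0)=\mathbf 0$:

$$\mathbf u_j(t)=\mathbf u_j(t-1)+\mu\mathbf h_j(t)\left[x_j(t)-\mathbf h_j^T(t)\mathbf u_j(t-1)\right].\tag{5}$$

Averaging the $\mathbf u_j$ directly to accuracy $\Phi$ would be too slow. The network instead averages differences between time scales, which are small and can be amplified.

Let $r_*$ attain $\Phi$ in (1). Set $T:=\lceil\Phi/q\rceil$, $\alpha:=1/(4d+8)$, and

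$$T_k:=C_02^kT,\qquad r_k:=\lceil2^{-2\alpha k}r_*\rceil,\qquad\delta_k:=2^{-(1+\alpha)k},\qquad 0\le k\le K.$$

Here $C_0$ is a large integer constant, and $K$ is the least $k\ge0$ with $qT_k\ge1$. *Window $i$ of scale $k$* is $\{iT_k+1,\dots,(i+1)T_k\}$.

For $t$ in that window, let $\mathbf U_j^k(t)$ be the mean of $\mathbf u_j$ over window $i-2$ of scale $k$. Put

$$\mathbf G_j^k(t):=\mathbf U_j^k(t)-\mathbf U_j^{k+1}(t),\qquad\mathbf U_j^{K+1}:=\mathbf 0.\tag{6}$$

Then $\mathbf G_j^k$ is constant on window $i$, and sensor $j$ knows its value before window $i-1$ begins.

To share the links, choose powers of two $\Pi_k\asymp2^{\alpha k}$ with $p\sum_k\Pi_k^{-1}\le1$. Give each of the $p$ coordinates of scale $k$ a residue class of slots modulo $\Pi_k$. Disjoint classes exist by Kraft's inequality, reading codewords as low-order binary digits.

> **Algorithm 2: Multiscale D-LMS.**
>
> At every instant, each sensor updates (5).
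>
> For every scale $k$, during window $i-1$, apply Lemma 2 with parameters $(r_k,\delta_k)$ to each coordinate of the window-$i$ value of $\mathbf G_j^k/(C_1\sqrt{qT_k})$. Undo the scaling and call the result $\hat{\mathbf G}_j^k$.
>
> Output $\mathbf s_j(t):=\sum_{k=0}^K\hat{\mathbf G}_j^k(t)$.

Here $C_1$ is another large constant. Transmissions begin once all windows involved lie after the time $t_0$ of Lemma 4.

*Remark 3 (Comparison with D-LMS).* Like D-LMS, Algorithm 2 does not need the regressor covariances, only the bounds in (a3). Unlike D-LMS, it uses cell heads, a schedule computed from the cell indices, and the value of $q$.

## 4. Analysis Preliminaries

### 4.1. Error Form of the Local Filters

**Lemma 4.** *Under (a3)–(a4), one can write $\mathbf u_j(t)=\mathbf s_0(t)+\mathbf f_j(t)+\mathbf e_j(t)$, where:*

1. *$\|\mathbf f_j(t)\|\lesssim\sqrt q$ for all $t$ beyond some $t_0$;*
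2. *entries of $\mathbf e_i(t)$ and $\mathbf e_j(t')$ are orthogonal for $i\ne j$;*
3. *the mean of $\mathbf e_j$ over $N$ consecutive instants has squared norm $\lesssim1/N$.*

*Proof.* Drop the index $j$. Let $\mathbf A(t):=\mathbf I_p-\mu\mathbf h(t)\mathbf h^T(t)$ and $\boldsymbol\Psi(t,i):=\mathbf A(t)\cdots\mathbf A(i+1)$. Unrolling (5) gives the decomposition with

$$\mathbf f(t)=-\boldsymbol\Psi(t,0)\mathbf s_0(0)-\sum_{i=1}^t\boldsymbol\Psi(t,i-1)[\mathbf s_0(i)-\mathbf s_0(i-1)],\qquad \mathbf e(t)=\mu\sum_{i=1}^t\boldsymbol\Psi(t,i)\mathbf h(i)\epsilon(i).$$

For deterministic $\mathbf a$, (a3) gives $\|\mathbf A(t)\mathbf a\|^2\le(1-2\mu/\kappa+\mu^2\kappa)|\mathbf a|^2=\varrho^2|\mathbf a|^2$, where $\varrho^2=1-\kappa^{-3}$. Thus $\|\boldsymbol\Psi(t,i)\mathbf a\|\le\varrho^{t-i}\|\mathbf a\|$ whenever $\mathbf a$ is independent of the regressors in $\boldsymbol\Psi(t,i)$. By (a4),

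$$\|\mathbf s_0(t)-\mathbf s_0(t')\|^2\le2pq|t-t'|.\tag{7}$$

Summing a geometric series proves the first claim. Terms containing distinct observation noises are orthogonal. This proves the second claim and gives $|\langle\mathbf e(t),\mathbf e(t')\rangle|\lesssim\varrho^{|t-t'|}$, which implies the third. □

### 4.2. The Recent Innovation

The lower bounds concern the part of the parameter created during the last $N$ instants. For $1\le N\le1/q$ and $t\ge N$, write the first coordinate $s$ of $\mathbf s_0$ as

$$s(t)=(1-q)^Ns(t-N)+\sigma_N\theta,\qquad \frac{qN}2\le\sigma_N^2=1-(1-q)^{2N}\le2qN,\tag{8}$$

where $\theta$ is standard Gaussian. For $t'\le t$, decompose

$$s(t')=\varphi(t')\theta+s^\perp(t'),\qquad \varphi(t'):=\langle s(t'),\theta\rangle.$$

Then $s^\perp$ is independent of $\theta$. Moreover, $\varphi(t')=0$ for $t'\le t-N$, $|\varphi(t')|\le\sigma_N$, and $\varphi(t)=\sigma_N$.

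The next lemma, proved in Appendix C, limits how quickly a linear algorithm can convey such an innovation.

**Lemma 5.** *Split a network into layers $\mathcal V_0,\dots,\mathcal V_n$, with links only within a layer or between consecutive layers. Suppose at most $B$ directed links join any two consecutive layers. Run a linear algorithm with deterministic coefficients for $N$ slots, with link noises as in (a2) and message powers at most $\gamma'$.*

*Let $\|\theta\|=1$, and let $\mathcal Z$ be a closed subspace such that $\theta$, $\mathcal Z$ and these link noises are mutually orthogonal. Suppose all observations and initially stored values lie in $\mathcal Z+\mathbb R\theta$ in layer $\mathcal V_0$, and in $\mathcal Z$ elsewhere. If*

$$N\le\frac{n\ln n}{6B\gamma'},$$

*then $|\langle\psi,\theta\rangle|\le n^{-1/10}\|\psi\|$ whenever $\psi$ is an estimate formed in $\mathcal V_n$ plus an element of $\mathcal Z$.*

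## 5. Performance Analysis and Fundamental Limits

**Theorem 6.** *Under (a1)–(a4), the following hold for every sensor $j$.*

*(i) Every algorithm, linear or not, has $\liminf_{t\to\infty}\mathrm{MSD}_j(t)\gtrsim\Phi_0$. This remains true with noiseless links of unlimited capacity that take one slot per hop.*

*(ii) Algorithm 2 is linear, meets the power constraint, and has $\limsup_{t\to\infty}\mathrm{MSD}_j(t)\lesssim\Phi$.*

*(iii) For direct scalar observations and $m\le\kappa$, every linear algorithm that meets the power constraint has $\liminf_{t\to\infty}\mathrm{MSD}_j(t)\gtrsim\Phi$.*

*If $w\ge\ln n_1$, then $\Phi\le2\Phi_0$, so Algorithm 2 is order-optimal among all algorithms.*

### 5.1. The Limit with Ideal Links

*Proof of Theorem 6(i).* Let $N$ be the least integer with $qN^2V(N)\ge1$. Since $qm<1$, we have $2\le N\le\lceil q^{-1/2}\rceil\le1/q$. Minimality gives $qN^2V(N)\le2^{d+2}$.

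Reveal to sensor $j$ all regressors, all link noises, $s^\perp$, and the other coordinates of $\mathbf s_0$. An observation that involves $\theta$ and can influence $\mathbf s_j(t)$ was taken in the last $N$ instants, within $N$ hops of $j$. By (a1), there are $\lesssim NV(N)$ such observations.

The posterior variance of $\theta$ is $1/(1+F)$, where $F$ sums $[\mathbf h_i(t')]_1^2\varphi^2(t')/\sigma_{\epsilon_i}^2$ over these observations. By (8), $E[F]\lesssim qN^2V(N)\lesssim1$. Jensen's inequality gives

$$\mathrm{MSD}_j(t)\ge\frac{\sigma_N^2}{1+E[F]}\gtrsim qN.$$

Taking $r=\min(N,n_1)$ in (1) shows that $\Phi_0\le2qN$. □

### 5.2. Steady-State Performance of Multiscale D-LMS

*Proof of Theorem 6(ii).* The definition of $T$ gives $T\ge\Lambda(r_*)\ge r_*$ and $qT^2V(r_*)\ge1$. Since $V(r_*)\le mT^d$, it follows that $T^{d+2}\ge1/(qm)\ge q^{-1/2}$. Together with $2^K\le2/q$, this yields

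$$2^{2\alpha K}\le2T.\tag{9}$$

Also $V(r_k)\ge2^{-2\alpha dk}V(r_*)\ge2^{-k/2}V(r_*)$, so

$$\frac1{T_kV(r_k)}\le2^{-k/2}qT.\tag{10}$$

*Timing.* By (9), $r_k\le3\cdot2^{-2\alpha k}T$. Since $\Lambda(r_k)\le T$, one average at scale $k$ needs $\lesssim2^{(1-\alpha)k}T$ slots. Each window supplies at least $T_k/\Pi_k-1$ slots per coordinate, which suffices when $C_0$ is large.

*Power.* Split $\mathbf G_j^k$ according to Lemma 4. All instants entering (6) lie within $6T_k$ of $t$. Hence the part due to $\mathbf s_0+\mathbf f_j$ has norm $\lesssim\sqrt{qT_k}$. This follows from (7) for $k<K$, and from $qT_K\ge1$ for $k=K$.

The parts due to $\mathbf e_j$ are orthogonal across sensors. Their squared norms are $\lesssim1/T_k\le qT_kV(r_k)$, by (10). Thus (4) holds for the scaled inputs when $C_1$ is large, and Lemma 2 guarantees the power constraint.

*Error.* The difference $\mathbf s_j(t)-\mathbf s_0(t)$ has four parts.

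1. The parameter terms are the same at all sensors, so exact block averaging preserves them. They telescope to the mean of $\mathbf s_0$ over a window within $3T_0$ of $t$. By (7), this mean differs from $\mathbf s_0(t)$ by $\lesssim\sqrt{qT}$ in norm.
2. The terms $\mathbf e_i$ contribute $\lesssim\sum_k(T_kV(r_k))^{-1/2}\lesssim\sqrt{qT}$, by orthogonality and (10).
3. The terms $\mathbf f_i$ contribute $\lesssim(K+1)\sqrt q\lesssim\sqrt{qT}$, by (9).
4. The averaging errors contribute $\lesssim\sum_k\sqrt{qT_k\delta_k}\lesssim\sqrt{qT}\sum_k2^{-\alpha k/2}\lesssim\sqrt{qT}$.

Therefore $\mathrm{MSD}_j(t)\lesssim qT\le2\Phi$ for all large $t$. □

With ideal links, exact block averages take $\lesssim r$ slots. The same proof with $\Lambda(r)=r$ then attains $\Phi_0$, so $\Phi_0$ is the optimal order in that setting.

### 5.3. The Limit for Linear Algorithms

*Proof of Theorem 6(iii).* Let $r$ be the largest integer in $[1,n_1]$ with $q\Lambda(r)\le\sqrt{q/V(r)}$. It exists because $r=1$ qualifies. Then $\Phi\le2\sqrt{q/V(r)}$. If $r=n_1$, this gives $\Phi\le2\Phi_0$, and part (i) applies.

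Otherwise, maximality of $r$ and the bounds $\Lambda(r+1)\le4\Lambda(r)$ and $V(r+1)\le2^dV(r)$ give

$$q\Lambda(r)\asymp\sqrt{q/V(r)}\gtrsim\Phi.\tag{11}$$

Let $C_2\ge1$ be a constant chosen below. If $\ln r\le C_2w$, then $\Lambda(r)\lesssim r$. Monotonicity of the two terms in (1) gives $\Phi_0\ge\min\{qr,\sqrt{q/V(r)}\}\gtrsim\Phi$, and part (i) applies again.

It remains to treat $\ln r>C_2w$. In this case $V(r)=mrw$ and $\Lambda(r)\le2r(\ln r)/w$. Set $N:=\lfloor c\Lambda(r)\rfloor$ for a small constant $c<1$. Then $N\le1/q$, and we take $\theta$ from (8).

*Layers.* Let $\Delta_i$ be the distance between the first cell coordinates of sensors $i$ and $j$. Place $i$ in layer $\max\{0,r-\lfloor\Delta_i/\kappa\rfloor\}$. By (a1) and $m\le\kappa$, these layers fit Lemma 5 with $n=r$, $B=Cw$ and $j\in\mathcal V_r$. Call the sensors outside $\mathcal V_0$ *near*. There are $\lesssim rw$ of them.

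*Removing $\theta$ from nearby data.* Run the same algorithm with $\varphi(t')\theta$ deleted from every near observation. Each signal $X$ then becomes a signal $X^\circ$. Define

$$\chi:=\sum_{i\text{ near}}\ \sum_{t'=t-N+1}^{t}\frac{\varphi(t')\epsilon_i(t')}{\sigma_{\epsilon_i}^2}.$$

When $X$ is expanded in observations and link noises, the coefficient of $x_i(t')$ is $\langle X,\epsilon_i(t')\rangle/\sigma_{\epsilon_i}^2$. Consequently

$$X=X^\circ+\langle X,\chi\rangle\theta,\qquad\|\chi\|^2\lesssim qN^2rw\le c^2q\Lambda^2(r)V(r)\le c^2.\tag{12}$$

Choose $c$ so that $\|\chi\|\le1/4$ and $N\le r\ln r/(24B\gamma)$. Then choose $C_2$ so large that $r\ge8^{10}$ and $N\ge1$. By (12), $\|X^\circ\|\le2\|X\|$, so the modified messages have power at most $\gamma'=4\gamma$.

*Applying Lemma 5.* Let $\mathcal Z$ be spanned by $s^\perp$, the observation noises, and the link noises up to slot $t-N$. The modified system satisfies Lemma 5 over its last $N$ slots.

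Put $\psi:=\mathbf s_j(t)-s^\perp(t)$ and $\psi^\circ:=\mathbf s_j^\circ(t)-s^\perp(t)$. The identity in (12) holds for $\psi$ because $s^\perp(t)$ is orthogonal to $\chi$. Hence

$$|\langle\psi,\theta\rangle|\le r^{-1/10}\|\psi^\circ\|+\|\chi\|\,\|\psi\|\le\tfrac12\|\psi\|.$$

It follows that

$$\mathrm{MSD}_j(t)=\|\psi-\sigma_N\theta\|^2\ge\|\psi\|^2-\sigma_N\|\psi\|+\sigma_N^2\ge\tfrac34\sigma_N^2.$$

By (8) and (11), the right side is $\gtrsim\Phi$. □

### 5.4. Algorithms That Exchange Estimates

The next result explains why the usual recursions fall short of these limits.

**Proposition 7.** *Assume (a1), (a3) and (a4), with direct scalar observations and $m\le\kappa$. Consider a linear algorithm with at most $C$ exchanges per instant, each with link noise as in (a2). Suppose that adding any sequence bounded by $\Delta$ to the parameter trajectory changes every message by at most $C\Delta$. Then $\liminf_{t\to\infty}\mathrm{MSD}_j(t)\gtrsim\sqrt q$, whatever the network size.*

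*Proof.* Take $N=\lceil q^{-1/2}\rceil$ in (8). Every message $\omega$ up to instant $t$ has $|\langle\omega,\theta\rangle|\le C\sigma_N$, and this inner product vanishes up to instant $t-N$. Let $\eta_\omega$ be the noise added to $\omega$, and set

$$\theta^*:=\theta-\sum_{t'}\frac{\varphi(t')\epsilon_j(t')}{\sigma_{\epsilon_j}^2}-\sum_{\omega\text{ into }j}\langle\omega,\theta\rangle\eta_\omega+\sum_{\omega\text{ out of }j}\langle\omega,\theta\rangle\eta_\omega,$$

with sums over the last $N$ instants. Degrees are bounded, so $\|\theta^*\|^2\lesssim1+qN^2\lesssim1$.

The observations of $j$ are orthogonal to $\theta^*$. Induction over the exchanges, as in Appendix C, shows that every signal computed at $j$ is orthogonal to $\theta^*$, while signals elsewhere have the same inner product with $\theta^*$ as with $\theta$. Since $\langle s(t),\theta^*\rangle=\sigma_N$, the Cauchy–Schwarz inequality gives $\mathrm{MSD}_j(t)\ge\sigma_N^2/\|\theta^*\|^2\gtrsim\sqrt q$. □

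At a fixed transmit gain, the hypothesis holds for D-LMS [1, (13)–(14)] with any penalty coefficient and any common step-size at most $1/2$. It also holds for diffusion LMS with a common step-size at most one. In both algorithms, a perturbation of the parameter shifts all estimates by the same exponentially weighted average, and in D-LMS it leaves the multipliers unchanged.

## 6. Representative Deployments

*Squares and cubes.* Let $d\ge2$ and $n_1=\dots=n_d$. Then $w\ge\ln n_1$, and the two terms of $\Phi_0$ balance at $r\asymp(qm)^{-1/(d+2)}$. At every fixed $\gamma>0$, the optimal error therefore has order

$$\sqrt{q/J}+\left(q^{d+1}/m\right)^{1/(d+2)},\tag{13}$$

and Algorithm 2 attains it. On a planar grid, the centralized order $\sqrt{q/J}$ persists up to $J\asymp q^{-1/2}$, after which the error levels off at $q^{3/4}$. Ideal links extend this range by at most a constant factor.

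*Random geometric graphs.* This is the network model simulated in [1]. Place $J$ sensors independently and uniformly in the unit square, with communication range $\rho\le1$ satisfying $C\ln J\le J\rho^2\le q^{-1/2}$. Divide the square into $n\times n$ cells, where $n=\lceil\sqrt5/\rho\rceil$.

Sensors in equal or side-adjacent cells are linked, and linked cells differ by at most four in each index. By Chernoff's bound and a union bound, (a1) holds with $\kappa=4$ and $m=J/(2n^2)$, with probability tending to one as $J\to\infty$. Hence (13) applies with $d=2$.

*Corridors.* Consider direct scalar observations on an $n_1\times w$ grid, with $n_1\ge1/q$ and $w\le q^{-1/4}$. Put $\Gamma:=1+\ln(1/q)/w$. The terms of $\Phi$ balance at $r\asymp(qw\Gamma^2)^{-1/3}\gtrsim w$, which gives

$$\Phi_0\asymp(q^2/w)^{1/3},\qquad\Phi\asymp(q^2/w)^{1/3}\,\Gamma^{1/3}.$$

Thus linear processing matches ideal links, up to constants, exactly when $w\gtrsim\ln(1/q)$. On a line, the optimal linear error has order $(q^2\ln(1/q))^{1/3}$.

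## 7. Concluding Remarks

Under (a1)–(a4), an uncoded linear algorithm tracks as well as any estimator with ideal links, up to a constant factor, provided the network is at least logarithmically wide. For direct scalar observations and bounded density, the same algorithm is order-optimal among linear algorithms at every width.

The constants are large and were not optimized, so the results establish scaling laws and do not show an advantage on small networks. The logarithmic converse uses linearity and a power constraint in every slot. It does not apply to nonlinear codes or to a constraint on time-averaged power alone. Open questions include general topologies, regressors that excite the parameter only collectively, and attaining the same order without cell heads or knowledge of $q$.

## Appendices

### A. Proof of Lemma 1

The proof is by induction on the level, and level 0 is immediate.

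*Recursion.* Within a segment, [S1] and [S4] give $\mathbf y_k=2\mathbf y'_k+\mathbf y''_k/4$ for $0\le k<M$. By [S2] and [S3],

$$\mathbf y''_0=\mathbf 0,\qquad\mathbf y''_{k+1}=\mathbf P\mathbf y''_k+\boldsymbol\xi''_{k+1}+8\boldsymbol\nu_{k+1}-8\boldsymbol\xi'_{k+1}.\tag{A.1}$$

Substituting into [S4] cancels the noise of the coarse pass:

$$\mathbf z_{k+1}=\mathbf P\mathbf y_k+2\boldsymbol\nu_{k+1}+\boldsymbol\xi''_{k+1}/4.$$

The noises $\boldsymbol\xi',\boldsymbol\nu,\boldsymbol\xi''$ come from disjoint rounds. The new noise therefore has entry variance at most $4^{-\ell}(1/8+1/16)\le4^{-\ell-1}$, which proves (2).

*Power.* The eigenvalues of $\mathbf P$ are $\cos^2(\pi l/2b)$ for $0\le l<b$. Its unit eigenvectors are the constant vector and cosine vectors with entries of magnitude at most $\sqrt{2/b}$. Using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we obtain for $i\ge1$

$$[\mathbf P^{2i}]_{xx}\le\frac1b+\frac2b\sum_{l\ge1}e^{-i\pi^2l^2/(2b^2)}\le\frac1b+\frac1{\sqrt i}.$$

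The forcing terms in (A.1) are orthogonal across entries and hops, with variance at most $(1+2+64)4^{-\ell}$. Hence entry $x$ of $\mathbf y''_k$ has variance at most

$$67\cdot4^{-\ell}\sum_{i=0}^{k-1}[\mathbf P^{2i}]_{xx}\le67\cdot4^{-\ell}\left(k/b+3\sqrt k\right).$$

By (3), this is at most one for $k<M_\ell$. If $\mathbf y_k$ is admissible, then so is $\mathbf y'_k=\mathbf y_k/2-\mathbf y''_k/8$. Thus [S2] meets the power constraint, and the induction hypothesis covers [S1] and [S3].

*Schedule.* Measure time in rounds. We construct $W_\ell$ and a nondecreasing sequence $\beta_\ell(k)$, with $0\le\beta_\ell(k)\le D_\ell k$, such that:

- $\mathbf c_k$ is not needed before time $\beta_\ell(k)$;
- hop $k$ is active only in $(\beta_\ell(k),\beta_\ell(k)+W_\ell]$;
- $\mathbf z_k$ is available by time $\beta_\ell(k)+W_\ell$.

At level 0, take $\beta_0(k)=k$ and $W_0=D_0=1$.

Let $R:=32\cdot4^\ell$, and consider a segment starting at time $\tau$. Start [S1] at $\tau$. Hop $k$ performs [S2] in the $R$ rounds following $\tau+\beta_\ell(k)+W_\ell$. Start [S3] at $\tau+W_\ell+R$.

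These three uses of a hop do not overlap. By monotonicity, $\mathbf v_k$ is known by time $\tau+\beta_\ell(k)+W_\ell+R$, when [S3] first needs it. The output $\mathbf z_k$ is known by $\tau+\beta_\ell(k)+W_{\ell+1}$, where $W_{\ell+1}:=2W_\ell+R$.

Define $\beta_{\ell+1}$ to equal $\tau+\beta_\ell(k)$ at column $k<M_\ell$ of the segment, and start the next segment at $\tau+\beta_\ell(M_\ell)+W_{\ell+1}$. The three properties then hold at level $\ell+1$, with

$$W_{\ell+1}\le16\cdot4^{\ell+1},\qquad D_{\ell+1}=D_\ell+W_{\ell+1}/M_\ell.$$

By (3), either $M_\ell>b4^\ell/134$ or $M_\ell>(4^\ell/402)^2$. Hence $W_{\ell+1}/M_\ell\lesssim b^{-1}+4^{-\ell}$, and $D_L\lesssim1+L/b$. The relay ends within $D_Ln+W_L$ rounds. □

### B. Proof of Lemma 2

*Partition.* Let $b_0:=\max\{1,\lceil\ln r\rceil\}\le r$. Divide each axis into short intervals with lengths in $[b_0,2b_0)$, leaving it whole if $n_i<b_0$. Group consecutive short intervals greedily into long ones with lengths in $[\min(r,n_i),4r)$. Products of short intervals are *bricks*, and products of long intervals are the blocks. Each block has $\asymp V(r)$ sensors.

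Blocks work in parallel, so fix one. After multiplying each $g_j$ by a known factor in $[\kappa^{-1},\kappa]$, the target becomes the average of the cell means. This changes only the constants in (4).

For $0\le i\le d$, an *$i$-class* is a maximal set of bricks in the block that agree in coordinates $i+1,\dots,d$. Let $S_i$ be the number of $i$-classes, so $S_d=1$. Each $i$-class has $\asymp V(r)/S_i$ sensors. By (4),

$$\Big\|\sum_j\pi_jg_j\Big\|^2\lesssim S_i\quad\text{whenever}\quad0\le\pi_j\lesssim\frac{S_i}{V(r)},\quad\sum_j\pi_j\le1.\tag{B.1}$$

The protocol maintains the following invariant. After stage $i$, each head holds the average of the cell means over its $i$-class, plus an error of variance $\lesssim\delta S_i$. That error is a linear combination of noises on links inside the class.

*Stage 0.* Each sensor sends $g_j/(C\sqrt{V(r)})$ to its head $\lceil1/\delta\rceil$ times. The heads recover the $g_j$ with orthogonal errors of variance $\lesssim\delta V(r)$.

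A brick has $Q\le(2b_0)^d$ heads, which lie on a snake-shaped path. Pass the running sum of the cell means, divided by $Q$, along this path, and return the total along it. By (B.1), the ideal transmitted values have squared norm $\lesssim S_0$. The inherited errors have variance $\lesssim\delta S_0$.

Scale by $1/(C\sqrt{S_0})$, and repeat each hop a sufficiently large constant times $Q/\delta$. This meets the power constraint and adds variance $\lesssim\delta S_0$. The stage takes $\lesssim Q^2/\delta\lesssim r/\delta$ slots.

*Stage $i\ge1$.* Every row of bricks along axis $i$ forms a strip with $n+1<4r$ columns, once each cross-section is ordered along a snake-shaped path. Distinct rows use disjoint links.

The width satisfies $b\ge\min(w,b_0)$. For $i\ge2$, this holds because the cross-section includes a short interval of axis 1. For $i=1$, either one side of the cross-section is at least $b_0$, or the cross-section is the entire one, of size $w$.

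Let $L$ be the least integer with $4^L\ge32r/\delta$, and let $A:=C\sqrt{S_i}$. Run the level-$L$ relay with inputs equal to the current values divided by $(n+1)A$, and let the last column add its own input. Run the relay backward with that vector as its only nonzero input. Each head then multiplies its result by $A$.

The ideal input values are constant within each column, so $\mathbf P$ preserves them. The ideal output is therefore the $i$-class average. Before scaling by $A$, every ideal partial sum satisfies (B.1).

The row meets $S_{i-1}/S_i$ distinct $(i-1)$-classes, whose errors are orthogonal. Each occupies a fraction at most $2S_i/S_{i-1}$ of the columns. Since $\mathbf P$ is stochastic, the inherited error in any partial sum or output has variance

$$\lesssim\frac{S_{i-1}}{S_i}\left(\frac{S_i}{S_{i-1}}\right)^2\delta S_{i-1}=\delta S_i.$$

For a large enough constant in $A$, the ideal values and inherited errors together contribute at most $1/2$ to the norm of any relay entry. Fresh noise from the two runs has variance at most $2n4^{-L}\le\delta/4$. All relay vectors are thus admissible, and Lemma 1 gives the power constraint. After rescaling, the fresh noise has variance $\lesssim\delta S_i$, so the invariant is preserved.

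By Lemma 1, the stage takes

$$\lesssim r\left(1+\frac{\ln r+\ln(1/\delta)}{\min(w,b_0)}\right)+\frac r\delta\lesssim\Lambda(r)+\frac r\delta$$

slots.

After stage $d$, each head holds the block average with error variance $\lesssim\delta$. It sends this value, whose norm is $\lesssim1$, to its cell $\lceil1/\delta\rceil$ times at a constant gain. Replacing $\delta$ by a small constant multiple of itself completes the proof. □

### C. Proof of Lemma 5

Number the slots $1,\dots,N$ and put $g:=B\gamma'$. Let $\mathcal F_k(-1)$ be spanned by $\mathcal Z$ and all noises on links with both ends in $\mathcal V_k\cup\dots\cup\mathcal V_n$. For $0\le\tau\le N$, obtain $\mathcal F_k(\tau)$ by adjoining:

- $\theta$, if $k=0$;
- the receptions from $\mathcal V_{k-1}$ to $\mathcal V_k$ in slots $1,\dots,\tau$, if $k\ge1$.

Anything computed in layers $k,\dots,n$ from receptions up to slot $\tau$ lies in $\mathcal F_k(\tau)$. Consequently $\mathcal F_{k+1}(\tau)\subseteq\mathcal F_k(\tau)$. Let $I_k(\tau)$ be the squared norm of the projection of $\theta$ on $\mathcal F_k(\tau)$, with $I_k(\tau)=0$ for $\tau<0$.

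*A direction hidden from the next layer.* Fix $k<n$ and $0\le\tau\le N$. Let $\theta_i$ be the projection of $\theta$ on $\mathcal F_k(i)\ominus\mathcal F_k(i-1)$, so that $\|\theta_i\|^2=I_k(i)-I_k(i-1)$. Define

$$\vartheta:=\sum_{i=0}^\tau\frac{\theta_i}{1+g(\tau-i)},\qquad\vartheta^*:=\vartheta-\sum_{\omega\text{ forward}}\langle\omega,\vartheta\rangle\eta_\omega+\sum_{\omega\text{ backward}}\langle\omega,\vartheta\rangle\eta_\omega.$$

The last two sums run over messages in slots $1,\dots,\tau$ from $\mathcal V_k$ to $\mathcal V_{k+1}$ and from $\mathcal V_{k+1}$ to $\mathcal V_k$, respectively. Their noises $\eta_\omega$ lie in $\mathcal F_k(-1)$, so they are orthogonal to $\vartheta$. Thus $\vartheta^*$ lies in $\mathcal F_k(\tau)$ and is orthogonal to $\mathcal F_{k+1}(-1)$.

We claim that, through slot $\tau$, every signal $X$ in layers $0,\dots,k$ has $\langle X,\vartheta^*\rangle=\langle X,\vartheta\rangle$, and every signal in the remaining layers has $\langle X,\vartheta^*\rangle=0$. This holds for observations, stored values, and the noises internal to either side. By linearity and induction over slots, only receptions across the cut need checking. A forward reception satisfies

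$$\langle\omega+\eta_\omega,\vartheta^*\rangle=\langle\omega,\vartheta\rangle-\langle\omega,\vartheta\rangle=0.$$

A backward reception satisfies

$$\langle\omega+\eta_\omega,\vartheta^*\rangle=0+\langle\omega,\vartheta\rangle=\langle\omega+\eta_\omega,\vartheta\rangle.$$

The claim follows, and hence $\vartheta^*$ is orthogonal to $\mathcal F_{k+1}(\tau)$.

*Its norm.* A message crossing the cut in slot $l$ lies in $\mathcal F_k(l-1)$, so it is orthogonal to $\theta_i$ for $i\ge l$. There are at most $B$ such messages per slot. The power bound and the Cauchy–Schwarz inequality give

$$\|\vartheta^*\|^2\le\sum_{i=0}^\tau\frac{[1+g(\tau-i)]\,\|\theta_i\|^2}{[1+g(\tau-i)]^2}=\langle\theta,\vartheta\rangle=\langle\theta,\vartheta^*\rangle.$$

Since $\vartheta^*\in\mathcal F_k(\tau)\ominus\mathcal F_{k+1}(\tau)$, projecting $\theta$ on $\vartheta^*$ yields

$$I_k(\tau)-I_{k+1}(\tau)\ge\sum_{i=0}^\tau\frac{I_k(i)-I_k(i-1)}{1+g(\tau-i)}.\tag{C.1}$$

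If $\vartheta^*=0$, the right side vanishes and (C.1) holds trivially.

*Solving the recursion.* Let $Y,Y_1,\dots,Y_n$ be independent, with $\Pr[Y>y]=\Pr[Y_i>y]=1/(1+gy)$ for $y\ge0$. Inequality (C.1) says that $I_{k+1}(\tau)\le E[I_k(\tau-\lceil Y\rceil)]$. Since $I_0(\tau)=1$ for $\tau\ge0$, iteration gives, for any $\lambda>0$,

$$I_n(N)\le\Pr[Y_1+\dots+Y_n\le N]\le e^{\lambda N}\left(Ee^{-\lambda Y}\right)^n.$$

Restricting the following integral to $[0,1/\lambda]$ shows that

$$1-Ee^{-\lambda Y}=\lambda\int_0^\infty\frac{e^{-\lambda y}}{1+gy}\,dy\ge\frac\lambda{eg}\ln\left(1+\frac g\lambda\right).$$

With $\lambda=g/n$, we obtain

$$I_n(N)\le\exp\left(\frac{gN}n-\frac{\ln n}e\right)\le n^{1/6-1/e}\le n^{-1/5}.$$

The lemma follows because $\psi\in\mathcal F_n(N)$. □

## References

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Performance analysis of the consensus-based distributed LMS algorithm," *EURASIP Journal on Advances in Signal Processing*, Article ID 981030, 2009.

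[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: formulation and performance analysis," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[3] X. Zhao, S.-Y. Tu, and A. H. Sayed, "Diffusion adaptation over networks under imperfect information exchange and non-stationary data," *IEEE Transactions on Signal Processing*, vol. 60, 2012.

[4] S. Kar and J. M. F. Moura, "Convergence rate analysis of distributed gossip (linear parameter) estimation: fundamental limits and tradeoffs," arXiv:1011.1677.

[5] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[6] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM Journal on Mathematics of Data Science*, vol. 2, 2020.

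[7] N. Noorshams and M. J. Wainwright, "Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links," arXiv:1302.2129.

[8] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *Proceedings of the ACM Symposium on Theory of Computing*, 1994.

[9] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," *IEEE Transactions on Information Theory*, vol. 68, 2022.

[10] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223.

[11] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Annals of Probability*, vol. 26, 1998.

[12] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, 1992.

[13] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proceedings of the ACM Symposium on Theory of Computing*, 2010.

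[14] P. Elias, "Networks of Gaussian channels with applications to feedback systems," *IEEE Transactions on Information Theory*, vol. 13, 1967.

[15] Z. Chance and D. J. Love, "Concatenated coding for the AWGN channel with noisy feedback," *IEEE Transactions on Information Theory*, vol. 57, 2011.
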